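\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LD}{\mathord{\backslash}}
\newcommand{\RD}{\mathord{/}}
\newcommand{\PR}{\bullet}
\newcommand{\LDI}{\LD\!\!\LD}
\newcommand{\RDI}{\RD\!\!\RD}
\newcommand{\IFNL}{\mathit{IFNL}}
\newcommand{\IFNLw}{\mathit{IFNL}_{\omega}}
\newcommand{\IDFNL}{\mathit{IDFNL}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\down}{\mathord{\downarrow}}
\newcommand{\ms}{\mathsf}
\let\phi\varphi

\begin{document}
\title{Iterative division in the Full Non-associative Lambek Calculus: undecidability without distributivity}
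\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributive Full Non-associative Lambek Calculus with iterative division is known to be decidable. We prove that the calculus obtained by dropping the distributive law is $\Sigma^0_1$-complete, and that its infinitary version is $\Pi^0_1$-complete. Undecidability extends to every logic between this calculus and the theory of finite commutative residuated lattices, and to every logic between it and the theory of its finite modular 2-distributive models. We also classify the fragments of both versions. A set of connectives including an iterative division gives an undecidable fragment if and only if it contains disjunction together with conjunction, product, or divisions of both directions.
\end{abstract}

\section{Introduction}
In the Non-associative Lambek Calculus \cite{Lambek1961}, a resource has type $A \LD B$ if feeding it one input of type $A$ from the left produces a resource of type $B$. The \emph{iterative division} $A \LDI B$ of Sedl\'ar \cite{Sedlar} promises the same outcome after any positive number of consecutive inputs of type $A$, and $B \RDI A$ does so for inputs from the right. Hence, these operators express safety properties of repeated actions. They can be governed either by induction or by an infinitary principle identifying $A \LDI B$ with the conjunction of $A \LD B$, $A \LD (A \LD B)$ and so on.

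If composition is associative, then $A \LDI B$ is the formula $A^{+} \LD B$ of Action Logic \cite{Pratt}, which is undecidable on both readings of iteration \cite{Buszkowski,KuznetsovACT}. One of Sedl\'ar's reasons for giving up associativity was to avoid this, and his logic $\IDFNL$ is indeed decidable. However, $\IDFNL$ departs from Action Logic in a second respect, since it assumes that $\land$ distributes over $\lor$. So it is natural to ask whether giving up associativity is enough by itself. The following example suggests that it is not.

\begin{example}\label{ex: stack}
Let $\phi(X) = (((X \lor P_1) \land P_2) \lor P_3) \land P_4$. Suppose that actions of types $A$ and $B$ preserve the properties $P_i$, that is, $A \PR P_i \vdash P_i$ and $B \PR P_i \vdash P_i$. Suppose also that $A \PR X \vdash \phi(X)$ and $B \PR \phi(X) \vdash X$. Product is monotone and distributes over $\lor$, so an action can be moved inside $\phi$. Consequently, $n$ actions of type $A$ lead from $X$ to $\phi^n(X)$, and $n$ actions of type $B$ lead back to $X$. The lattice connectives thus behave like a stack, and no brackets had to be rearranged. Under distributivity the stack collapses, as $\phi(\phi(X))$ is equivalent to $\phi(X)$.
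\end{example}

Let $\IFNL$ be $\IDFNL$ without the distributive law and let $\IFNLw$ be its infinitary version. In this paper we show that $\IFNL$ is $\Sigma^0_1$-complete and $\IFNLw$ is $\Pi^0_1$-complete, exactly like their associative counterparts, and we determine which connectives are responsible.

Section \ref{sec: models} sets up the algebraic semantics. In Section \ref{sec: lattice} we prove that every logic between $\IFNL$ and the theory of finite commutative residuated lattices is undecidable, already in the connectives $\land, \lor, \LDI$ (Theorem \ref{thm: structural}). Thus it makes no difference whether associativity or commutativity is assumed. In Section \ref{sec: stack} we develop Example \ref{ex: stack} into a second encoding, which needs neither conjunction nor product. It works even if distributivity is only weakened to the modular and 2-distributive laws (Theorem \ref{thm: modular}). In Section \ref{sec: decidable} we complete the classification of fragments (Theorem \ref{thm: classification}): in the presence of an iterative division, a fragment of $\IFNL$ or $\IFNLw$ is undecidable precisely when it contains $\lor$ together with $\land$, with $\PR$, or with divisions of both directions. In all the other cases the two logics have the same fragment. Section \ref{sec: conclusion} lists some open problems.

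\textit{Related work.} Infinitary Action Logic is $\Pi^0_1$-complete by Buszkowski \cite{Buszkowski} and Palka \cite{Palka}, and its inductive version is $\Sigma^0_1$-complete by Kuznetsov \cite{KuznetsovACT}. Kuznetsov \cite{KuznetsovComm} obtains the same bounds in the commutative case, and Kuznetsov and Ryzhkova \cite{KR} study associative iterative division. All these papers assume associativity. From \cite{KuznetsovACT} we take the method of unfolding an iteration finitely often and then appealing to effective inseparability. The closest non-associative result is Chvalovsk\'y's theorem \cite{Chvalovsky} that derivability \emph{from assumptions} in the Full Non-associative Lambek Calculus is undecidable; see also \cite{Tanaka} for extensions with an exponential. Our sequents have no assumptions and no exponential, but we share his idea of using $\lor$ to coordinate distant parts of a product. Checking a computation in a side branch of a proof goes back to \cite{LMSS}. Freese \cite{Freese} proved that the equational theory of all modular lattices is undecidable. Theorem \ref{thm: modular} does not depend on this.

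\section{Algebraic models and iteration}\label{sec: models}

Formulas are built from variables using $\top, \bot, \land, \lor, \PR, \LD, \RD, \LDI, \RDI$. A \emph{sequent} $A \vdash B$ is a pair of formulas. The \emph{mirror image} of an expression is obtained by reversing all products, exchanging $A \LD B$ with $B \RD A$, and exchanging $A \LDI B$ with $B \RDI A$.

The system $\IFNL$ has the usual axioms and rules for bounded lattices, including reflexivity and transitivity of $\vdash$. It has residuation rules making $A \PR B \vdash C$, $B \vdash A \LD C$ and $A \vdash C \RD B$ interderivable. Finally, it has the following axioms and rules and their mirror images:
\begin{gather*}
A \LDI B \land A \LDI C \vdash A \LDI (B \land C) \\
A \LDI B \vdash A \LD B \land A \LD (A \LDI B) \qquad\quad
A \LD B \land A \LD (A \LDI B) \vdash A \LDI B \\[1mm]
\frac{A \vdash B \quad C \vdash D}{B \LDI C \vdash A \LDI D} \qquad\quad
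\frac{A \vdash B \LD A}{A \vdash B \LDI A}
\end{gather*}
Adding distributivity gives the system $\IDFNL$ of \cite{Sedlar}. We identify a system with its set of theorems. For a set of connectives $\Sigma$, the \emph{$\Sigma$-fragment} of a set of sequents consists of its members that use only connectives from $\Sigma$.

\begin{definition}[Algebras]
An \emph{algebra} is a bounded lattice with binary operations $\cdot, \LD, \RD, \LDI, \RDI$ such that
\begin{itemize}
\item $a \cdot b \leq c$ iff $b \leq a \LD c$ iff $a \leq c \RD b$;
\item $a \LDI b$ is the greatest $x$ with $a \cdot x \leq b \land x$, and $b \RDI a$ is the greatest $x$ with $x \cdot a \leq b \land x$.
\end{itemize}
It is \emph{continuous} if $a \LDI b$ is always the meet of $a \LD b$, $a \LD (a \LD b), \ldots$, and symmetrically for $\RDI$. The logic $\IFNLw$ is the set of sequents valid in all continuous algebras, with $\PR$ read as $\cdot$ and $\vdash$ as $\leq$.
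\end{definition}

Product preserves finite joins, including $\bot$, in each argument. Conversely, a finite lattice with such a product expands uniquely to an algebra, and this algebra is continuous. In particular, finite commutative residuated lattices are just the finite algebras whose product is a commutative monoid operation. When a valuation is fixed, we often confuse formulas with their values.

\begin{proposition}\label{prop: completeness}
$\IFNL$ is the set of sequents valid in all algebras.
\end{proposition}
\begin{proof}
The second iteration axiom and both rules are immediate from the definition of $\LDI$. For the first axiom, $x = a \LDI b \land a \LDI c$ satisfies $a \cdot x \leq b \land c \land x$. For the third, $x = a \LD b \land a \LD (a \LDI b)$ satisfies $a \cdot x \leq b \land a \LDI b \leq b \land x$.

Conversely, consider the Lindenbaum algebra of $\IFNL$. There $a \cdot (a \LDI b) \leq b \land a \LDI b$ by the second axiom. Suppose that $a \cdot x \leq b \land x$ and put $y = b \land x$. Then $a \cdot y \leq y$, so $y \leq a \LDI y \leq a \LDI b$ by the rules. Hence $a \cdot x \leq b \land a \LDI b$, and $x \leq a \LDI b$ by the third axiom.
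\end{proof}

Suppose that an element $a_l$ is assigned to each letter $l$ of a finite alphabet. For a word $w = l_1 \ldots l_n$ we write
\[ w \cdot x := a_{l_n} \cdot ( \cdots (a_{l_2} \cdot (a_{l_1} \cdot x)) \cdots ). \]

\begin{lemma}\label{lem: basic}
The following hold in every algebra.
\begin{itemize}
\item[(a)] If $w$ is non-empty and $a_l \leq a$ for all letters $l$ of $w$, then $w \cdot (a \LDI b) \leq b \land a \LDI b$.
\item[(b)] If $t$ is a term in $\land$ and $\lor$, then $a \cdot t(x_1, \ldots, x_k) \leq t(a \cdot x_1, \ldots, a \cdot x_k)$.
\item[(c)] Let $a = \bigvee_l a_l$ and let $w \cdot x \leq b$ for all non-empty $w$. If the algebra is continuous, or if there is $n$ such that $w \cdot x \leq a \LDI b$ for all $w$ of length $n$, then $x \leq a \LDI b$.
\end{itemize}
\end{lemma}
\begin{proof}
Items (a) and (b) follow by induction on $w$ and $t$. For (c), multiplying $x$ by $a$ from the left $k$ times gives the join of all $w \cdot x$ with $w$ of length $k$. This settles the continuous case. In the other case the third iteration axiom yields $w \cdot x \leq a \LDI b$ successively for words of length $n-1, \ldots, 0$.
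\end{proof}

We will twice use a standard construction of algebras; see \cite{GJ}.

\begin{lemma}[Closed Sets]\label{lem: closed}
Let $\circ$ be a binary operation on a set $W$. Let $\mathcal{B}$ be a finite family of subsets of $W$ that contains $\{ x \mid y \circ x \in X \}$ and $\{ x \mid x \circ y \in X \}$ whenever $X \in \mathcal{B}$ and $y \in W$. Call intersections of members of $\mathcal{B}$ closed, and let $\cl(X)$ be the least closed superset of $X$. The closed sets, ordered by inclusion, form a finite algebra in which $\cl(X) \cdot \cl(Y) = \cl(X \circ Y)$ for all $X, Y \subseteq W$. For closed $X, Y$ we have $X \LD Y = \{ z \mid X \circ \{z\} \subseteq Y \}$, and symmetrically for $\RD$.
\end{lemma}

The first use concerns a cut-free calculus $\mathbf{G}$. A \emph{structure} is a formula or a pair $(\Gamma, \Delta)$ of structures, and $\Gamma[\Delta]$ is a structure with a distinguished occurrence of $\Delta$. Put $A^0 \Gamma := \Gamma$ and $A^{n+1} \Gamma := (A, A^n \Gamma)$. The axioms of $\mathbf{G}$ are $A \Rightarrow A$, $\Gamma \Rightarrow \top$ and $\Gamma[\bot] \Rightarrow C$. Its rules are the following and their mirror images:
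\begin{gather*}
\frac{\Gamma[A_i] \Rightarrow C}{\Gamma[A_1 \land A_2] \Rightarrow C} \quad\;
\frac{\Gamma \Rightarrow A \quad \Gamma \Rightarrow B}{\Gamma \Rightarrow A \land B} \quad\;
\frac{\Gamma[A] \Rightarrow C \quad \Gamma[B] \Rightarrow C}{\Gamma[A \lor B] \Rightarrow C} \quad\;
\frac{\Gamma \Rightarrow A_i}{\Gamma \Rightarrow A_1 \lor A_2} \\[1mm]
\frac{\Gamma[(A,B)] \Rightarrow C}{\Gamma[A \PR B] \Rightarrow C} \qquad
\frac{\Gamma \Rightarrow A \quad \Delta \Rightarrow B}{(\Gamma, \Delta) \Rightarrow A \PR B} \\[1mm]
\frac{\Delta \Rightarrow A \quad \Gamma[E] \Rightarrow C}{\Gamma[(\Delta, D)] \Rightarrow C} \qquad
\frac{(A, \Gamma) \Rightarrow B}{\Gamma \Rightarrow A \LD B} \qquad
\frac{A^n \Gamma \Rightarrow B \text{ for all } n \geq 1}{\Gamma \Rightarrow A \LDI B}
\end{gather*}
Here $\langle D, E \rangle$ is one of $\langle A \LD B, B \rangle$, $\langle A \LDI B, B \rangle$ and $\langle A \LDI B, A \LDI B \rangle$. The next proof follows Okada and Terui \cite{OT}; compare \cite{Palka} for the associative case.

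\begin{proposition}\label{prop: fmp}
A sequent $A \vdash B$ belongs to $\IFNLw$ iff it is valid in all finite algebras iff $A \Rightarrow B$ is derivable in $\mathbf{G}$. Hence $\IFNLw$ is in $\Pi^0_1$. The theory of commutative continuous algebras is in $\Pi^0_1$ as well.
\end{proposition}
\begin{proof}
The calculus is sound for continuous algebras, so it suffices to refute an underivable $A \Rightarrow B$ in a finite algebra. Every premise of a rule arises from the conclusion by deleting at least one formula and adding finitely many formulas shorter than a deleted one. This relation is well-founded. Moreover, each $\Gamma \Rightarrow C$ is the conclusion of only finitely many rule instances. Starting from $A \Rightarrow B$, choose an underivable premise of each such instance and repeat. By K\"onig's Lemma we obtain a finite set $\mathcal{R}$, containing $A \Rightarrow B$, whose complement contains the axioms and is closed under the rules.

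Apply Lemma \ref{lem: closed} to structures and the sets $\{ \Delta \mid (\Gamma[\Delta] \Rightarrow C) \notin \mathcal{R} \}$. There are finitely many of these, since they omit only structures occurring in $\mathcal{R}$. Put $[C] := \{ \Delta \mid (\Delta \Rightarrow C) \notin \mathcal{R} \}$ and $v(p) := [p]$. Then $C \in v(C) \subseteq [C]$ by induction on $C$, where the left rules give the membership and the right rules give the inclusion. We spell out the only non-standard case, $C \LDI D$. If $\Delta_1, \ldots, \Delta_n \in v(C) \subseteq [C]$ and $n \geq 1$, then the left rules put $(\Delta_n, (\ldots (\Delta_1, C \LDI D) \ldots))$ into every closed set containing $D$, and so into $v(D)$. Thus $C \LDI D \in v(C \LDI D)$. If $\Gamma \in v(C \LDI D)$, then $C \in v(C)$ gives $C^n \Gamma \in v(D) \subseteq [D]$ for all $n \geq 1$, so $\Gamma \in [C \LDI D]$.

It follows that $A \in v(A)$ and $A \notin v(B)$. In the commutative case, repeat the argument with $(\Gamma, \Delta)$ and $(\Delta, \Gamma)$ identified.
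\end{proof}

Our lower bounds use two-counter machines, presented as flow charts.

\begin{definition}[Machines]
A \emph{machine} is a finite directed graph whose nodes are labelled by $\ms{skip}$, $\ms{inc}_i$, $\ms{dec}_i$ or $\ms{zero}_i$, where $i \in \{1,2\}$. There are three distinct nodes $\ms{start}$, $\ms{acc}$ and $\ms{rej}$, labelled $\ms{skip}$. The nodes $\ms{acc}$ and $\ms{rej}$ have no successors. Every other node either has a single successor, labelled $\ms{skip}$ or $\ms{inc}_i$, or is a \emph{branching} node. A branching node is labelled $\ms{skip}$ and has two successors, labelled $\ms{dec}_i$ and $\ms{zero}_i$ for the same $i$.
\end{definition}

The \emph{run} begins at $\ms{start}$ with both counters equal to $0$. Nodes labelled $\ms{inc}_i$ and $\ms{dec}_i$ change counter $i$ by $1$ and $-1$. At a branching node the run takes the $\ms{zero}_i$ successor iff counter $i$ is $0$. The machine \emph{accepts} if the run reaches $\ms{acc}$ and \emph{rejects} if it reaches $\ms{rej}$.

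\begin{definition}[Encoding]
Let $\mathcal{K}$ be a class of finite algebras. A \emph{$\mathcal{K}$-encoding} is a computable assignment of sequents $\ms{S}_M$ to machines $M$ such that
\begin{itemize}
\item[(E1)] if $M$ accepts, then $\ms{S}_M \in \IFNL$;
\item[(E2)] if $M$ does not reject, then $\ms{S}_M \in \IFNLw$;
\item[(E3)] if $M$ rejects, then $\ms{S}_M$ fails in a member of $\mathcal{K}$.
\end{itemize}
\end{definition}

\begin{lemma}[Separation]\label{lem: separation}
Suppose that there is a $\mathcal{K}$-encoding using only connectives from $\Sigma$, and let $L \supseteq \IFNL$ be a set of sequents valid in $\mathcal{K}$. Then the $\Sigma$-fragment of $L$ is undecidable. It is $\Sigma^0_1$-complete if $L$ is recursively enumerable, and $\Pi^0_1$-hard if $L \supseteq \IFNLw$.
\end{lemma}
\begin{proof}
Machines simulate Turing machines \cite{Minsky}, so the accepting and the rejecting machines form an effectively inseparable pair of recursively enumerable sets. A set containing one member of such a pair and disjoint from the other is not recursive. If it is recursively enumerable, then it is creative and hence $\Sigma^0_1$-complete \cite{Rogers}. This applies to $\{ M \mid \ms{S}_M \in L \}$ and to the set of rejecting machines. If $L \supseteq \IFNLw$, then the former set is the complement of the latter.
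\end{proof}

\section{Undecidability with conjunction or product}\label{sec: lattice}

A sequent $T \vdash F \LDI p$ makes a claim about $n$ copies of $F$, for every $n$. Without associativity these copies cannot be multiplied with each other. However, a proof may weaken a copy using $\land$ and split it into cases using $\lor$, and it may visit the copies in any order. We therefore view the copies as agents, each of which changes its state a bounded number of times, while $T$ observes only the set of states currently occupied. (Systems of this kind resemble the guarded protocols of \cite{EK}.) The agents will simulate a machine $M$, fixed for this section.

The \emph{passive} states are $f$ (``fresh''), $d$ (``done'') and $c_1, c_2$ (units of the two counters). The \emph{active} states are $\tau^-$ and $\tau^+$, for nodes $\tau$ of $M$. Passive and active states are called \emph{ordinary}. For each ordinary $s \neq d$ there are two further states $o_s^0$ and $o_s^1$, called \emph{objections}. Let $Q$ be the set of all states. The \emph{moves} are:
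\begin{itemize}
\item $c_i \to \tau^-$ if $\tau$ is labelled $\ms{dec}_i$, and $f \to \tau^-$ for all the remaining nodes $\tau$;
\item $\tau^- \to \tau^+$;
\item $\tau^+ \to c_i$ if $\tau$ is labelled $\ms{inc}_i$, and $\tau^+ \to d$ for all the remaining nodes $\tau$;
\item $s \to o_s^0$ and $s \to o_s^1$ for ordinary $s \neq d$.
\end{itemize}
The relation $\to$ is acyclic. No move starts from $d$ or from an objection, and we call these states \emph{final}.

\begin{definition}[Live sets and goals]
A set $Z$ of ordinary states is \emph{live} if $f \in Z$ and one of the following holds. The clauses also specify the move \emph{prescribed} by $Z$.
\begin{itemize}
\item[(L0)] $Z = \{ f \}$. The move is $f \to \ms{start}^-$.
\item[(L1)] The only active state in $Z$ is $\tau^-$, and $\tau = \ms{start}$ or $d \in Z$. The move is $\tau^- \to \tau^+$.
\item[(L2)] The only active state in $Z$ is $\sigma^+$, and $\sigma \neq \ms{acc}$. If $\sigma = \ms{rej}$, no move is prescribed. Otherwise the move is the unique one ending in $\tau^-$, where $\tau$ is the successor of $\sigma$. If $\sigma$ branches on counter $i$, then $\tau$ is its $\ms{dec}_i$ successor if $c_i \in Z$ and its $\ms{zero}_i$ successor if not.
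\item[(L3)] The active states in $Z$ are exactly $\sigma^+$ and $\tau^-$, where $\tau$ is a successor of $\sigma$. The move is the one from $\sigma^+$ to a passive state.
\end{itemize}
A \emph{goal} is either a non-empty set of ordinary states that is not live, or a set $Z \cup \{ o_s^k \}$ such that $Z \cup \{ s \}$ is live and prescribes a move starting from $s$.
\end{definition}

A \emph{configuration} is a finite multiset of states, and its \emph{support} is the underlying set. We apply the notions just defined to configurations, and to words over $Q$, through their supports. The \emph{play of size $n \geq 1$} starts with $n$ copies of $f$. As long as a move $s \to t$ is prescribed, it replaces one copy of $s$ by $t$. Plays are finite, since $\to$ is acyclic.

\begin{lemma}\label{lem: plays}\mbox{}
\begin{itemize}
\item[(a)] If $M$ does not reject, then every play ends in a goal.
\item[(b)] If $M$ accepts, then there is a play all of whose configurations contain $f$.
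\item[(c)] If $M$ rejects, then there is a play all of whose configurations are live.
\item[(d)] If $\mu + s$ prescribes $s \to t$, and $s \to t'$ is a different move, then $\mu + t'$ is a goal.
\end{itemize}
\end{lemma}
\begin{proof}
While copies of $f$ remain and neither $\ms{acc}^+$ nor $\ms{rej}^+$ has appeared, a play uses (L0) once and then cycles through (L1), (L2), (L3). Each active state present has a single copy. The side condition of (L1) is met, since the first use of (L3) creates a copy of $d$. A copy of $c_i$ is created when an $\ms{inc}_i$ node is left and removed when a $\ms{dec}_i$ node is entered. So at a branching node the number of copies of $c_i$ is the value of counter $i$, and the play follows the run. Each step of the run consumes at most one copy of $f$. Items (a)--(c) follow, with a sufficiently large play in (b) and (c).

Item (d) holds by definition if $t'$ is an objection. Otherwise we are in case (L0) or (L2), with $t = \tau^-$ and $t' = \rho^-$ for some $\rho \neq \tau$. In case (L0), $\mu + t'$ violates the side condition of (L1). In case (L2), $\rho$ is not a successor of $\sigma$, because the two successors of a branching node are entered from different passive states. So $\mu + t'$ is not live.
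\end{proof}

A word over $Q$ \emph{matches} a sequence $\langle Z_1, \ldots, Z_k \rangle$ of non-empty subsets of $Q$ if it belongs to $Z_1^+ \cdots Z_k^+$. The sequence is a \emph{pattern} if $1 \leq k \leq 2|Q| + 1$ and all words matching it are goals. The patterns can be computed from $M$. Take variables $p$ and $p_s$ for $s \in Q$, and write $p_Z$ for $\bigvee_{s \in Z} p_s$. Put $F_s := p_s$ for final $s$. For non-final $s$ and for patterns $\pi = \langle Z_1, \ldots, Z_k \rangle$, put
\[
F_s := p_s \land \bigvee_{s \to t} F_t \qquad\qquad
T_\pi := p_{Z_1} \LDI ( p_{Z_2} \LDI \cdots (p_{Z_k} \LDI p) \cdots ).
\]
Let $T$ be the conjunction of all $T_\pi$, and let $\ms{S}_M$ be
\[ T \vdash F_f \LDI p . \]

\begin{lemma}\label{lem: agents derivation}
The sequents $\ms{S}_M$ satisfy (E1) and (E2).
\end{lemma}
\begin{proof}
Fix an algebra and a valuation, and assign $F_s$ to the letter $s$. Let $w$ be a word whose support $Z$ is a goal. List $\{ s \}$ for the first occurrence of each $s$ in $w$, and $Z$ for each non-empty stretch between or after these occurrences. This gives a pattern of length at most $2|Q|$ matched by $w$. As $F_s \leq p_s$, Lemma \ref{lem: basic}(a) yields $w \cdot T \leq p$. If $f \in Z$, then appending $\{ f \}$ gives another pattern, and so also $w \cdot T \leq p_f \LDI p \leq F_f \LDI p$.

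Assume that $M$ does not reject. We show, going backwards along the play of size $n$, that $w \cdot T \leq p$ for every word $w$ listing one of its configurations in any order. The last configuration is a goal. Any earlier one is listed as $w = w_1 s w_2$, where the prescribed move starts from $s$. Product preserves joins, so
\[ w \cdot T \leq \bigvee_{s \to t} (w_1 t w_2) \cdot T . \]
One of the words $w_1 t w_2$ lists the next configuration and the others are goals, by Lemma \ref{lem: plays}(d). This proves the claim. In particular, $f^n \cdot T \leq p$ for all $n \geq 1$.

If $M$ accepts, take the play from Lemma \ref{lem: plays}(b), say of size $n$. No move ends in $f$, so $w_1 w_2$ always contains $f$. Hence all the goals met contain $f$, and the same induction gives $f^n \cdot T \leq F_f \LDI p$. Now apply Lemma \ref{lem: basic}(c) to the alphabet $\{ f \}$, and use Proposition \ref{prop: completeness}.
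\end{proof}

\begin{lemma}\label{lem: agents model}
If $M$ rejects, then there are a finite commutative residuated lattice with unit $e$ and a valuation $v$ such that $e \leq v(T \land p)$ and $e \not\leq v(F_f \LDI p)$.
\end{lemma}
\begin{proof}
Fix the play from Lemma \ref{lem: plays}(c), say of size $n$. A configuration of size $n$ is \emph{bad} if
\begin{itemize}
\item[(i)] it occurs in the play; or
\item[(ii)] it is $\mu + o_s^k$, where $\mu + s$ occurs in the play and prescribes no move starting from $s$; or
\item[(iii)] it contains two different objections.
\end{itemize}
No bad configuration is a goal. Moreover,
\begin{equation}\label{eq: bad}
\text{if $\mu + s$ is bad and $s$ is not final, then $\mu + t$ is bad for some move $s \to t$.}
\end{equation}
Indeed, in case (i) take the prescribed move if there is one starting from $s$, and $s \to o_s^0$ otherwise. In case (ii), one of $o_s^0, o_s^1$ differs from the objection already present. In case (iii) any move will do.

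Apply Lemma \ref{lem: closed} to the commutative monoid of all configurations and the sets $W_\mu := \{ \nu \mid \mu + \nu \text{ is not bad} \}$. There are finitely many such sets, as $W_\mu$ is the whole monoid when $\mu$ has size above $n$. We obtain a finite commutative residuated lattice with unit $e = \cl\{ 0 \}$, where $0$ is the empty configuration. Put $v(p) := W_0$ and $v(p_s) := \cl \{ s \}$.

By \eqref{eq: bad}, every non-final $s$ belongs to $\cl \{ t \mid s \to t \}$. Thus $s \in v(F_s)$ by induction along $\to$. Since $n$ copies of $f$ form a bad configuration, $e \not\leq v(F_f \LDI p)$. On the other hand, let $\langle Z_1, \ldots, Z_k \rangle$ be a pattern. We have $v(p_{Z_i}) = \cl(Z_i)$, so a product of positive powers of $v(p_{Z_1}), \ldots, v(p_{Z_k})$ is the closure of a set of goals. It is therefore included in $W_0$, whence $e \leq v(T)$. Finally, $0$ is not bad, so $e \leq v(p)$.
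\end{proof}

\begin{theorem}\label{thm: structural}
Let $L \supseteq \IFNL$ be a set of sequents valid in all finite commutative residuated lattices. Then $L$ and its $\{ \land, \lor, \LDI \}$-fragment are undecidable. They are $\Sigma^0_1$-complete if $L$ is recursively enumerable, and $\Pi^0_1$-hard if $L \supseteq \IFNLw$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem: separation}, \ref{lem: agents derivation} and \ref{lem: agents model}.
\end{proof}

\begin{corollary}
$\IFNL$ is $\Sigma^0_1$-complete and $\IFNLw$ is $\Pi^0_1$-complete. The same holds for the theories of commutative algebras and of commutative continuous algebras, respectively. In particular, $\IFNL$ lacks the finite model property, and the theory of its finite models is not recursively axiomatizable.
\end{corollary}
\begin{proof}
Theorem \ref{thm: structural} and Proposition \ref{prop: fmp}.
\end{proof}

\begin{remark}
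Action lattices are algebras in our sense, with $a \LDI b = a^+ \LD b$, and finite commutative residuated lattices are $*$-continuous action lattices. So Theorem \ref{thm: structural} also recovers, by one reduction, the lower bounds of \cite{Buszkowski,KuznetsovACT,KuznetsovComm} for the inductive and infinitary logics of action lattices, commutative or not.
\end{remark}

Conjunction can be traded for product, at the price of a non-associative countermodel. Let $\mathcal{F}$ be the class of all finite algebras.

\begin{proposition}\label{prop: product}
There is an $\mathcal{F}$-encoding using only $\PR$, $\lor$ and $\LDI$.
\end{proposition}
\begin{proof}
Take new variables $j$, $h$ and $g_s$. Put $G_s := p_s$ for final $s$ and $G_s := g_s \PR (g_s \LDI \bigvee_{s \to t} G_t)$ otherwise. In the latter case $G_s \vdash \bigvee_{s \to t} G_t$ is provable. Hence, substituting every $G_s$ for $p_s$ turns $F_s$ into a formula equivalent to $G_s$.

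Let $\pi_1, \ldots, \pi_r$ be the patterns. Let $T_i[C]$ result from $T_{\pi_i}$ by replacing each $p_Z$ with $j \lor \bigvee_{s \in Z} G_s$, and $p$ with $C$. Define
\[
Y_{r+1} := p \qquad Y_i := (j \lor h) \LDI T_i[Y_{i+1}] \qquad Y := Y_2 \lor \cdots \lor Y_{r+1}.
\]
Thus $Y_1$ is a chain of divisions: $Y_1 = N_1$, where $N_k = D_k \LDI N_{k+1}$ for $k \leq m$, $N_{m+1} = p$, and $j$ is a disjunct of every $D_k$. The new sequent is
\[ h \PR (j \PR ( \cdots (j \PR Y_1) \cdots )) \vdash G_f \LDI Y, \]
with $m$ factors $j$. Since $j \cdot N_k \leq N_k \land N_{k+1}$, multiplying $Y_1$ by these factors gives a lower bound of all $N_k$, and so of all $Y_i$. Hence the left-hand side entails every $T_i[Y_{i+1}]$. It therefore entails the instance of $T$ under the substitution $p_s \mapsto G_s$, $p \mapsto Y$. Both logics are closed under substitution, so (E1) and (E2) follow from Lemma \ref{lem: agents derivation}.

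For (E3), take the algebra from Lemma \ref{lem: agents model} and call its elements \emph{old}. Form the direct product of its lattice with the Boolean lattice on new atoms $g_s$, $j$, $h$, $z$. Keep the product of old elements and put
\[
g_s \cdot g_s = v(F_s), \quad j \cdot j = j, \quad h \cdot j = e, \quad j \cdot z = z, \quad h \cdot a = z \ \text{ for old } a \not\leq v(p).
\]
All other products of new atoms with each other or with old elements are $\bot$. Extending by joins gives a finite algebra. Evaluate the new variables by the atoms of the same name, $p_s$ by $v(p_s)$, and $p$ by $v(p) \lor j$.

The value of $G_s$ is $v(F_s)$, by induction along $\to$. Indeed, $x = g_s \lor v(F_s)$ satisfies $g_s \cdot x = v(F_s) \leq x \land \bigvee_{s \to t} v(F_t)$, so the second factor of $G_s$ lies above $g_s$. Next, $z$ is below no $N_k$, since $j \cdot z = z$ and $z \not\leq N_{m+1}$. For old $a$, the element $(j \lor h) \cdot a$ is $\bot$ if $a \leq v(p)$ and $z$ otherwise. So the old coordinate of every $Y_i$, and hence of $Y$, is $v(p)$. This gives $e \not\leq G_f \LDI Y$. It also gives $e \leq T_i[Y_{i+1}]$, because $e \leq v(T_{\pi_i})$, $v(F_s) \leq v(p_s)$ and $j$ annihilates old elements.

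Finally, $j \leq N_k$ by downward induction on $k$. If $D_k$ is $j \lor h$, then $D_k \cdot (j \lor e) = j \lor e \leq N_{k+1}$. Otherwise $D_k \cdot j = j \leq N_{k+1}$. So the left-hand side of the sequent lies above $h \cdot j = e$, and the sequent fails.
\end{proof}

\section{Undecidability with opposite divisions}\label{sec: stack}

Throughout this section, $B \div A$ stands for a fixed one of $B \RD A$ and $B \RDI A$. In either case $\div$ is monotone in $B$ and antitone in $A$, and $(b \div a) \cdot a \leq b$. We give an encoding that uses only $\lor$, $\LDI$ and $\div$. As in universality problems for one-counter automata \cite{Ibarra}, the sequent will say that every alleged rejecting run contains an error. Counter values will be stored as in Example \ref{ex: stack}.

We first describe the encoding in terms of \emph{registers} and \emph{letters}. The registers are $H$ (``not rejected''), $E$ (``error found''), $O$, $X_1$, $X_2$, $Y_1$, $Y_2$, the \emph{parameters} $P_1, \ldots, P_4$, and some registers $D_{ab}$ introduced below. Every letter $l$ has one \emph{rule} $C_l \leadsto B_l$ and \emph{keeps} certain registers. Unless stated otherwise, it keeps all of them. Put
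\[
\up(x) := (((x \lor P_1) \land P_2) \lor P_3) \land P_4 \qquad
\dn(x) := (((x \lor P_3) \land P_2) \lor P_1) \land P_4 .
\]
Each of these terms is composed of four operations of the form $x \lor P$ or $x \land P$. A letter \emph{pushes} or \emph{pops} such an operation on a register $X$ if it is of the following kind:
\[
\begin{array}{c|l|l}
 & \text{push} & \text{pop} \\ \hline
x \lor P & X \leadsto X \lor P, \text{ does not keep } X & P \leadsto X \\
x \land P & X \leadsto P & X \land P \leadsto X, \text{ does not keep } X
\end{array}
\]
To push $\up$ or $\dn$ is to push its four operations, outermost first. To pop it is to pop them, innermost first. Each node of $M$ receives its own word of new letters, called its \emph{block}, according to its label:
\begin{itemize}
\item $\ms{skip}$: a letter with rule $E \leadsto E$; in the case of $\ms{rej}$ it does not keep $H$;
\item $\ms{inc}_i$: push $\up$ on $X_i$, push $\dn$ on $Y_i$, then a letter with rule $H \leadsto Y_i$;
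\item $\ms{dec}_i$: a letter with rule $X_i \leadsto E$, then pop $\up$ on $X_i$ and pop $\dn$ on $Y_i$;
\item $\ms{zero}_i$: a letter with rule $Y_i \leadsto E$.
\end{itemize}
These are the \emph{working} letters. The \emph{code} of a path is the concatenation of the blocks of its nodes. A pair $ab$ of working letters is \emph{forbidden} unless $b$ immediately follows $a$ in a block, or $a$ ends the block of a node and $b$ begins the block of one of its successors. Each forbidden pair has a register $D_{ab}$.

There are two more kinds of letters. The letters $l_1, \ldots, l_{r-1}$ have the rules $H \leadsto D_{ab}$, one for each forbidden pair, followed by $H \leadsto X_1$ and $H \leadsto X_2$. We write $l_r$ for the letter of $\ms{start}$. Lastly, each register $X$ has a \emph{probe} $o_X$, a letter with rule $X \leadsto O$ that keeps only $X$ and $O$. Let $\Lambda$ be the set of all letters.

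We would like to represent a letter by $B_l \div C_l$, and a register by an iterative division by the letters that keep it. This is circular, so we proceed in two stages. Take variables $q$ and $u_l$ for $l \in \Lambda$, and let $U_X$ be the disjunction of the $u_l$ such that $l$ keeps $X$. Put
\[
D_{ab}^{\circ} := U_{D_{ab}} \LDI (u_a \LDI (u_b \LDI E^{\circ})), \qquad X^{\circ} := U_X \LDI q \ \text{ for the other registers},
\]
and $(X \lor P)^{\circ} := X^{\circ} \lor P^{\circ}$. Let $\widehat{u}_l := u_l \lor (B_l^{\circ} \div u_l)$. Let $\widehat{X}$ and $\widehat{B}_l$ result from $X^{\circ}$ and $B_l^{\circ}$ by simultaneously substituting every $\widehat{u}_k$ for $u_k$. Finally, put
\[ A_l := \widehat{B}_l \div (\widehat{C}_l \lor u_l), \quad \text{where } \widehat{C}_l := (A_{o_X} \lor A_{o_P}) \LDI \widehat{O} \text{ if } C_l \text{ is } X \land P . \]
This is well defined, as the rules of probes do not contain $\land$. Let $A$ be the disjunction of the $A_l$ for working $l$. The sequent $\ms{S}'_M$ is
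\[ \widehat{H} \vdash A_{l_1} \LDI \big( \cdots \big( A_{l_r} \LDI ( A \LDI (\widehat{H} \lor \widehat{E}) ) \big) \cdots \big). \]

\begin{lemma}\label{lem: stack derivation}
The sequents $\ms{S}'_M$ satisfy (E1) and (E2).
\end{lemma}
\begin{proof}
Fix an algebra and a valuation, assign $A_l$ to the letter $l$, and write $X$ for the value of $\widehat{X}$. The variables $u_l$ occur in $X^{\circ}$ only in antitone positions, so $\widehat{X} \leq X^{\circ}$. Hence $A_l \leq B_l^{\circ} \div u_l \leq \widehat{u}_l$. We claim that
\begin{equation}\label{eq: rules}
A_l \cdot X \leq X \ \text{ if $l$ keeps $X$}, \qquad\quad A_l \cdot C_l \leq B_l ,
\end{equation}
where $\land$ in $C_l$ is read as meet. The first part follows from Lemma \ref{lem: basic}(a). The second is clear if $C_l$ is a register. If $C_l$ is $X \land P$, then the cases already established give $(A_{o_X} \lor A_{o_P}) \cdot ((X \land P) \lor O) \leq O$. So $X \land P \leq \widehat{C}_l$, which suffices.

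By \eqref{eq: rules}, a letter pushing an operation $\psi$ on $X$ satisfies $A_l \cdot X \leq \psi(X)$, and one popping it satisfies $A_l \cdot \psi(X) \leq X$. These letters keep the parameters. Let $t(x)$ be a lattice term in $x$ and the parameters, and let $\phi$ be $\up$ or $\dn$. Four applications of Lemma \ref{lem: basic}(b) give
\begin{equation}\label{eq: stack}
\begin{aligned}
w \cdot t(X) &\leq t(\phi(X)) && \text{if $w$ pushes $\phi$ on $X$,} \\
w \cdot t(\phi(X)) &\leq t(X) && \text{if $w$ pops $\phi$ on $X$.}
\end{aligned}
\end{equation}
Likewise, $A_l \cdot t(X) \leq t(X)$ for every working letter $l$ that keeps $X$.

Put $N_{ab} := \widehat{u}_a \LDI (\widehat{u}_b \LDI E)$. Then $A_l \cdot D_{ab} \leq D_{ab} \land N_{ab}$ whenever $l$ is not a probe. Define $I_0 := H$ and $I_k := I_{k-1} \land B_{l_k}$ for $1 \leq k \leq r-2$, and then
\[
I_{r-1} := I_{r-2} \land X_2 \land \bigwedge_{ab \text{ forbidden}} N_{ab} \qquad\quad
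I_r := I_{r-1} \land \bigwedge_{l_r b \text{ forbidden}} \widehat{u}_b \LDI E .
\]
For $1 \leq k \leq r$ we have $A_{l_k} \cdot I_{k-1} \leq I_k \leq I_{k-1}$, and so $I_{k-1} \leq A_{l_k} \LDI I_k$. Thus it suffices to prove $I_r \leq A \LDI (H \lor E)$.

Let $w$ be a word of working letters. We claim that $w \cdot I_r \leq E$ unless $l_r w$ is an initial segment of the code of the run. As working letters keep $E$, it is enough to reach $E$ on a prefix of $w$. Note that $w' \cdot I_r \leq N_{ab}$ for all prefixes $w'$, including the empty one. This proves the claim if $w$ contains a forbidden pair. A forbidden pair at the beginning of $l_r w$ is covered by the last conjuncts of $I_r$.

If $l_r w$ has no forbidden pair, then it can leave the code of the run only by entering the wrong successor of a branching node. Let $l_r w'$ be the code of the run up to and including that node, and let $n_1, n_2$ be the counter values there. By \eqref{eq: rules}, \eqref{eq: stack} and induction along the run,
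\[
w' \cdot I_r \leq H \land \up^{n_i}(X_i) \land \bigwedge_{0 \leq k < n_i} \dn^{k}(Y_i) \qquad (i = 1,2).
\]
Here an $\ms{inc}_i$ block raises all exponents by one and then restores the conjunct with $k = 0$ from $H$. A $\ms{dec}_i$ block discards that conjunct and lowers the other exponents. Now the next letter of $w$ either has the rule $X_i \leadsto E$ while $n_i = 0$, or has the rule $Y_i \leadsto E$ while $n_i > 0$. In both cases we reach $E$, and the claim is proved.

If $M$ does not reject, then all letters in the code of the run keep $H$. So $w \cdot I_r \leq H \lor E$ for all $w$. If $M$ accepts, then the code is finite, and all sufficiently long $w$ satisfy $w \cdot I_r \leq E \leq A \LDI (H \lor E)$. Lemma \ref{lem: basic}(c) concludes the proof.
\end{proof}

A lattice is \emph{2-distributive} \cite{Huhn} if it satisfies
\[ a \land (b \lor c \lor d) = (a \land (b \lor c)) \lor (a \land (b \lor d)) \lor (a \land (c \lor d)). \]
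Let $\mathcal{M}$ be the class of finite algebras whose lattice is modular and 2-distributive.

\begin{lemma}\label{lem: stack model}
If $M$ rejects, then $\ms{S}'_M$ fails in a member of $\mathcal{M}$.
\end{lemma}
\begin{proof}
\underline{The lattice.} Let $m$ exceed all counter values in the run. Let $R$ be the cyclic group of order $2^{2m}$ and $\mathbf{K}$ the lattice of subgroups of $R \times R$. This lattice is modular. For each subgroup $G$, the vector space $G / 2G$ has dimension at most two, and a subgroup of $G$ that maps onto $G / 2G$ equals $G$. So the join of three subgroups is the join of two of them, and $\mathbf{K}$ is 2-distributive.

For $0 \leq k \leq 2m$ let $t_k$ be the subgroup of $R \times 0$ of order $2^k$. We use the classical device of representing a homomorphism by its graph, and interpret the parameters as
\[
P_1 = \{ (x, x) \mid x \in R \}, \quad P_2 = 0 \times R, \quad P_3 = \{ (x, 2x) \mid x \in R \}, \quad P_4 = R \times 0 .
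\]
For a subgroup $J$ of $R$ we get $\up(J \times 0) = \{ x \mid 2x \in J \} \times 0$ and $\dn(J \times 0) = 2J \times 0$. Thus $\up(t_k) = t_{k+1}$ and $\dn(t_{k+1}) = t_k$ for $0 \leq k < 2m$.

\underline{Traces.} Let $w = l_1 \ldots l_n$ consist of $l_1 \ldots l_{r-1}$ followed by the code of the run. Note that $n > r$. We give each register $X$ a \emph{trace} $\xi_X \in \mathbf{K}^{n+1}$, indexed by $0, \ldots, n$. The traces of the parameters are constant with the values above. Those of $O$, $E$ and $D_{ab}$ are constant with values $\bot$, $t_{m-1}$ and $t_m$, respectively. The trace of $H$ is $t_m$, except that $\xi_H(n) = \bot$.

The registers $X_i$ and $Y_i$ change only at letters that push or pop on them. Initially and at the end of each block they hold $t_{m - n_i}$ and $t_{m-1+n_i}$, where $n_i$ is the current value of counter $i$. In between, we require that the old value is $\psi$ of the new value when $\psi$ is pushed, and that the new value is $\psi$ of the old value when $\psi$ is popped. This is consistent by the computation of $\up$ and $\dn$ above. Define traces of meets and joins pointwise. For $1 \leq k \leq n$ and $l = l_k$ we have
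\begin{equation}\label{eq: traces}
\xi_X(k-1) \leq \xi_X(k) \ \text{ if $l$ keeps $X$}, \qquad\quad \xi_{C_l}(k-1) \leq \xi_{B_l}(k).
\end{equation}
For pushes and pops this holds by construction. The run uses $X_i \leadsto E$ and $H \leadsto Y_i$ only when $n_i > 0$, and $Y_i \leadsto E$ only when $n_i = 0$. The remaining cases are immediate.

\underline{The algebra.} Take the lattice $\mathbf{K}^{n+1} \times \mathcal{P}(\Lambda)$, which is again modular and 2-distributive, and identify $\xi$ with $(\xi, \emptyset)$. For $l \in \Lambda$ put $f_l(\xi, \Theta) := \top$ if $\Theta \not\subseteq \{ l \}$, or if $l$ is a probe $o_X$ and $\xi \not\leq \xi_X$. Otherwise put $f_l(\xi, \Theta) := \xi'$, where $\xi'(k) = \xi(k-1)$ if $k \geq 1$ and $l_k = l$, and $\xi'(k) = \bot$ for all other $k$. The second clause applies exactly on a principal ideal, where it preserves joins. So $f_l$ preserves finite joins, and
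\[ (\xi, \Theta) \cdot x := \bigvee_{l \in \Theta} f_l(x) \]
defines a member of $\mathcal{M}$. Evaluate $q$ by $(\top, \emptyset)$ and $u_l$ by $(\bot, \{ l \})$.

\underline{Values of the formulas.} We first show that $X^{\circ} = \xi_X$. Write $X^{\circ}$ as $U_X \LDI V$. We have $V \neq \top$, since $q \neq \top$ and every $f_l$ fixes $\top$. We also have $\xi_X \leq V$. This is clear if $V$ is $q$. For $D_{ab}$ it holds because $ab$ does not occur in $w$, so that $f_b(f_a(\xi)) = \bot$ for all $\xi$. Moreover, $U_X \cdot \xi_X \leq \xi_X$ by \eqref{eq: traces}, the probes keeping $X$ contributing only $\bot$. Hence $\xi_X \leq X^{\circ}$. Conversely, if $x \not\leq \xi_X$, then $f_{o_X}(x) = \top$ or $f_{l_1}(x) = \top$. Both letters keep $X$, so $x \not\leq X^{\circ}$.

Next, for $b, c \in \mathbf{K}^{n+1}$,
\begin{equation}\label{eq: letter}
f_l(c) \leq b \quad \text{implies} \quad b \div (c \lor u_l) = (\top, \{ l \}).
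\end{equation}
Indeed, if the second coordinate of $y$ contains a letter other than $l$, then $y \cdot u_l = \top \not\leq b$. On the other hand, $(\top, \{ l \}) \cdot (c \lor u_l) = f_l(c) \leq b$, and multiplying this element further from the right gives $\bot$. This proves \eqref{eq: letter} for both readings of $\div$.

Taking $c = \bot$ gives $\widehat{u}_l = (\top, \{ l \})$. A left factor matters only through its second coordinate, so $\widehat{X} = X^{\circ} = \xi_X$. Taking $c = \xi_X$ now gives $A_{o_X} = (\top, \{ o_X \})$. Every $x \not\leq \xi_X \land \xi_P$ is sent to $\top$ by $f_{o_X}$ or $f_{o_P}$, so $\widehat{C}_l \leq \xi_{C_l}$ also when $C_l$ is $X \land P$. Hence \eqref{eq: traces} and \eqref{eq: letter} yield $A_l = (\top, \{ l \})$ for all letters $l$.

If $\ms{S}'_M$ held, then Lemma \ref{lem: basic}(a) would give $w \cdot \xi_H \leq \xi_H \lor \xi_E$. In coordinate $n$ this says $t_m \leq t_{m-1}$, which is false.
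\end{proof}

\begin{theorem}\label{thm: modular}
Let $L \supseteq \IFNL$ be a set of sequents valid in all finite algebras whose lattice is modular and 2-distributive. Then the $\{ \lor, \RD, \LDI \}$-fragment and the $\{ \lor, \RDI, \LDI \}$-fragment of $L$ are undecidable. They are $\Sigma^0_1$-complete if $L$ is recursively enumerable, and $\Pi^0_1$-hard if $L \supseteq \IFNLw$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem: separation}, \ref{lem: stack derivation} and \ref{lem: stack model}.
\end{proof}

\section{Decidability and classification}\label{sec: decidable}

A fragment on which $\IFNL$ and $\IFNLw$ agree is in both $\Sigma^0_1$ and $\Pi^0_1$, and so it is decidable. We show that this covers all the fragments with an iterative division not dealt with so far. The first argument adapts finite embeddability proofs for residuated groupoids \cite{BF,HH}.

\begin{proposition}\label{prop: join-free}
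$\IFNL$, $\IFNLw$ and $\IDFNL$ contain the same $\lor$-free sequents.
\end{proposition}
\begin{proof}
Let a $\lor$-free sequent fail in some algebra. It suffices to refute it in a finite distributive algebra. Let $W$ be the closure under meets of $\top$, $\bot$ and the values of its subformulas, and let $\gamma(x)$ be the least member of $W$ above $x$. The subsets of $W - \{ \bot \}$ form a finite distributive algebra under
\[ X \cdot Y := \{ z \mid z \leq \gamma(x \cdot y) \text{ for some } x \in X, \ y \in Y \}. \]
The map $a \mapsto \down a := \{ z \in W - \{ \bot \} \mid z \leq a \}$ is an order embedding of $W$ that preserves $\land$, $\top$ and $\bot$. We check that it preserves the other operations, apart from $\lor$, whenever their arguments and results lie in $W$. We have $\down a \cdot \down b = \down \gamma(a \cdot b)$ and $\down a \cdot \{ y \} = \down \gamma(a \cdot y)$. This settles product and $\LD$.

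For $\LDI$, put $y_0 := y$ and $y_{k+1} := \gamma(a \cdot y_k)$. Then $y \in \down a \LDI \down b$ iff $y_k \leq b$ for all $k \geq 1$. If $y \leq a \LDI b \in W$, then $y_k \leq b \land a \LDI b$ for all $k \geq 1$, by induction. Conversely, suppose that $y_k \leq b$ for all $k \geq 1$. There are only finitely many different $y_k$, so $x = \bigvee_{k \geq 0} y_k$ exists in the original algebra. It satisfies $a \cdot x \leq b \land x$, whence $y \leq a \LDI b$. The right divisions are symmetric.
\end{proof}

\begin{proposition}\label{prop: one-sided}
$\IFNL$ and $\IFNLw$ have the same $\{ \top, \bot, \lor, \LD, \LDI \}$-fragment.
\end{proposition}
\begin{proof}
Call the formulas of this fragment \emph{left} formulas, and let ``provable'' refer to $\IFNL$. A left formula is \emph{prime} if it is neither $\bot$ nor a disjunction. Every left formula $A$ is equivalent to the disjunction of the set $\mathrm{pr}(A)$ of its prime disjuncts.

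For prime $a$ we define an operation $\partial_a$ on lattice combinations of left formulas. It commutes with $\land$ and $\lor$ and fixes $\bot$. If $a \vdash A$ is provable, then
\[ \partial_a (A \LD B) := B \qquad\quad \partial_a (A \LDI B) := B \land A \LDI B . \]
All other prime formulas are sent to $\top$. By Lemma \ref{lem: basic}(b), $a \PR t \vdash \partial_a t$ is always provable. For $w = a_1 \ldots a_n$ put $\partial_w := \partial_{a_n} \cdots \partial_{a_1}$.

A left formula has only finitely many derivatives $\partial_w$ up to provable equivalence. This follows by induction on the formula. A derivative of a disjunction is a disjunction of derivatives. A derivative of $A \LD B$ is $A \LD B$, $\top$ or a derivative of $B$. A derivative of $A \LDI B$ is a conjunction of derivatives of $B$ with $A \LDI B$ or $\top$.

We claim that if $(D_n, (\ldots (D_1, B) \ldots)) \Rightarrow C$ consists of left formulas and is derivable in $\mathbf{G}$, then $\partial_w B \vdash C$ is provable for all $w = a_1 \ldots a_n$ with $a_i \in \mathrm{pr}(D_i)$. The case $n = 0$ gives the result, by Proposition \ref{prop: fmp}. We argue by induction on the derivation, noting that all premises have the same shape. The axioms and the rules for $\lor$ are immediate; if some $D_i$ is $\bot$, there is no $w$ to consider.

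In a left rule for a division, the principal formula is the right member of a pair. So it is $B$, say $A \LD B'$ or $A \LDI B'$, and the first premise is $D_1 \Rightarrow A$. By the induction hypothesis, $a_1 \vdash A$ is provable. With $w = a_1 w'$, the formula $\partial_w B$ is therefore $\partial_{w'} B'$ or $\partial_{w'} B' \land \partial_{w'} B$, respectively. The induction hypothesis for the second premise now applies.

If $C = A \LD C'$ is introduced on the right, then $\partial_{wa} B \vdash C'$ is provable for all $a \in \mathrm{pr}(A)$. Hence so is $A \PR \partial_w B \vdash C'$. If $C = A \LDI C'$ is introduced on the right, then $\partial_{wu} B \vdash C'$ is provable for all non-empty words $u$ over $\mathrm{pr}(A)$. Let $J$ be a finite disjunction containing, up to equivalence, exactly these formulas $\partial_{wu} B$ and $\partial_w B$. Then $A \PR J \vdash C' \land J$ is provable, and so are $J \vdash A \LDI C'$ and $\partial_w B \vdash C$.
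\end{proof}

\begin{theorem}\label{thm: classification}
Let $\Sigma$ be a set of connectives containing $\LDI$ or $\RDI$.
\begin{itemize}
\item[(a)] Suppose that $\Sigma$ contains $\lor$, and that it also contains $\land$, or $\PR$, or members of both $\{ \LD, \LDI \}$ and $\{ \RD, \RDI \}$. Then the $\Sigma$-fragment of $\IFNL$ is $\Sigma^0_1$-complete, that of $\IFNLw$ is $\Pi^0_1$-complete, and no set between them is decidable.
\item[(b)] Otherwise the two fragments coincide and are decidable.
\end{itemize}
\end{theorem}
\begin{proof}
By mirror symmetry we may assume that $\Sigma$ contains $\LDI$. In case (a), $\Sigma$ contains $\lor$, $\LDI$ and one of $\land$, $\PR$, $\RD$, $\RDI$. An $\mathcal{F}$-encoding is provided by Lemmas \ref{lem: agents derivation} and \ref{lem: agents model}, by Proposition \ref{prop: product}, or by Lemmas \ref{lem: stack derivation} and \ref{lem: stack model}. Apply Lemma \ref{lem: separation} and Proposition \ref{prop: fmp}. In case (b), either $\lor \notin \Sigma$ or $\Sigma \subseteq \{ \top, \bot, \lor, \LD, \LDI \}$, so Proposition \ref{prop: join-free} or \ref{prop: one-sided} applies.
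\end{proof}

\begin{remark}\label{rem: locally finite}
The property of distributive lattices that makes $\IDFNL$ decidable is local finiteness, as the method of \cite{HH} shows. Extend $\IFNL$ by finitely many lattice identities that define a locally finite variety. If a sequent fails in an algebra for this extension, then $\top$, $\bot$ and the values of its subformulas generate a finite sublattice $W$. The map $\gamma$ sending $x$ to the least member of $W$ above $x$ preserves finite joins, so $a \circ b := \gamma(a \cdot b)$ turns $W$ into an algebra. For $a, b, c \in W$ we have $a \circ b \leq c$ iff $a \cdot b \leq c$. Hence the subformulas keep their values, and the extension has the finite model property and is decidable. The construction preserves commutativity. So in the commutative non-associative case, too, the logic is decidable with distributivity and undecidable without it.
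\end{remark}

\section{Conclusion}\label{sec: conclusion}
We have shown that dropping associativity does not by itself make reasoning about iterated composition decidable. Over arbitrary lattices, iterative division has the same complexity as the Kleene star of Action Logic. Decidability is recovered by omitting disjunction, by keeping only disjunction, the constants and the divisions of one direction, or by imposing a finitely based locally finite lattice theory. Among the fragments with an iterative division, induction is complete for the infinitary reading exactly in the decidable ones.

Several questions remain. Firstly, Theorem \ref{thm: modular} covers every lattice variety containing the subgroup lattices used in Lemma \ref{lem: stack model}, while Remark \ref{rem: locally finite} covers the finitely based locally finite varieties. We do not know what happens for the others. Our encoding needs polynomials that move along one chain in both directions, so failure of local finiteness may not be enough. Secondly, the countermodels for our conjunction-free encodings are not commutative, and we have not classified the fragments of the commutative logics. Finally, the decision procedure in Theorem \ref{thm: classification}(b) is a search for a proof and a countermodel in parallel. It would be interesting to know the exact complexity of these fragments.

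\end{document}
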